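# Double machine learning for causal mediation: a short proof and a missing rate condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of asymptotic normality for the cross-fitted mediation estimators of Farbmacher, Huber, Lafférs, Langen, and Spindler. After multiplication by one treatment probability, the efficient score equals the ordinary doubly robust score plus two elementary terms. This yields a pointwise identity for the error of the estimated score, from which both its bias and its variance can be read off. We obtain their Theorem 2 and the controlled direct effect part of their Theorem 1 under the original assumptions. The natural effect part of their Theorem 1 is false as stated, and we give a counterexample. Under the unchanged assumptions, we prove that part with an explicit centering term. The term can be dropped if the product of the errors in the treatment and mediator models is $o_P(n^{-1/2})$.

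## 1 Introduction

Mediation analysis asks how much of a treatment effect is transmitted by an intermediate variable. The relevant parameters go back to Robins and Greenland (1992) and Pearl (2001). Their identification under selection on observables is treated in Imai, Keele, and Yamamoto (2010), and Tchetgen Tchetgen and Shpitser (2012) derive the efficient score. Farbmacher et al. (2020), henceforth FHLLS, estimate the ingredients of this score by machine learning and cross-fitting, and state two theorems on asymptotic normality.[^1]

Two kinds of proof are available for such results. FHLLS verify the conditions of Chernozhukov et al. (2018), which involves moment bounds, Neyman orthogonality, and a second Gateaux derivative with twelve terms for each of two scores. A shorter route, reviewed in Kennedy (2022), has two separate tasks: expanding the bias of the estimated score, and showing that this score converges in mean square. Direct analyses that cover mediation include Meza and Singh (2021), Zhou (2022), Xu, Liu, and Liu (2022), and Liu et al. (2024). A particularly compact tool is the mixed bias formula of Chernozhukov et al. (2026, Lemma 1). It is stated in terms of Riesz representers, whose errors must still be related to those of the estimated probabilities and densities.

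Our first contribution is to settle both tasks with one identity, obtained by clearing a denominator and subtracting. The identity has one term for each estimated function, and the error of that function appears as a factor. Its conditional mean gives the bias and its size gives the variance bound. Second, we observe that the density-based estimator of FHLLS is exactly a special case of their density-free estimator. Their controlled direct effect estimator needs only the first line of the same calculation. The proof uses no derivatives of the score, no Riesz representers, and no general theorem on double machine learning.

Third, the identity reveals a gap. Assumption 4 of FHLLS restricts the product of the outcome and treatment errors and that of the outcome and mediator errors. It does not restrict the product of the treatment and mediator errors. As a result, the first assertion of their Theorem 1 is false and cannot be proved as printed. We instead derive, under exactly their assumptions, an expansion that isolates the omitted bias. Their conclusion follows when this bias is negligible, for instance when all nuisance estimates converge faster than $n^{-1/4}$. The other assertions of their two theorems are proved in full.

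Several ingredients are not ours. The sufficiency of all three product conditions is known, see Xu, Liu, and Liu (2022, Proposition 1), which is the result closest to our Theorem 1(ii). The removal of mediator densities by Bayes' law appears in Zheng and van der Laan (2012), Huber (2014), and FHLLS. Lemma 1(a) below is the familiar calculation for the score of Robins, Rotnitzky, and Zhao (1994), and the bias in Lemma 1(b) is a regrouped form of the mixed bias formula. Lemma 2 is the standard sample splitting argument, see Chernozhukov et al. (2018) and Kennedy, Balakrishnan, and G'Sell (2020, Lemma 2). What we add is the route through identities (6) and (A.2), the centered expansion, and the counterexample.

Section 2 defines the effects and Section 3 the scores. Section 4 states the estimators and the theorems, Section 5 gives the counterexample, and Section 6 concludes. The appendix contains the proofs.

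[^1]: All statements and numbering attributed to FHLLS refer to the arXiv version. We make no claim about the wording of the assumptions in the 2022 journal version.

## 2 Definition of direct and indirect effects

Let $D$ be a binary treatment, $M$ a mediator, $Y$ an outcome, and $X$ a vector of covariates. The potential mediators $M(d)$ and potential outcomes $Y(d,m)$ satisfy $M=M(D)$ and $Y=Y(D,M)$, and all counterfactual means are taken to exist. The natural direct, natural indirect, and controlled direct effects are

$$
\begin{aligned}
\theta(d)&=E[Y(1,M(d))-Y(0,M(d))],\\
\delta(d)&=E[Y(d,M(1))-Y(d,M(0))],\\
\gamma(m)&=E[Y(1,m)-Y(0,m)].
\end{aligned}
$$

Each is a difference of counterfactuals of the types

$$
\Psi_{d0}=E[Y(d,M(1-d))],\qquad \Psi_{dm0}=E[Y(d,m)],\qquad \Lambda_d=E[Y(d,M(d))].
$$

The last type is familiar from average treatment effects. The theorems concern the first two. Whenever $\Psi_{dm0}$ is considered, $M$ is discrete.

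## 3 Assumptions and identification

We keep the assumptions of FHLLS and their numbering. Let $\mathcal M$ be the support of $M$. The following conditions hold for all $d,d'\in\{0,1\}$ and $m\in\mathcal M$.

**Assumption 1 (conditional independence of the treatment):** $\{Y(d',m),M(d)\}\perp D\mid X$.

**Assumption 2 (conditional independence of the mediator):** $Y(d',m)\perp M\mid D=d,X$.

**Assumption 3 (common support):** $\Pr(D=d\mid M=m,X=x)>0$ for $m,x$ in the support of $M,X$.

If $M$ is not discrete, Assumptions 1 and 2 are understood, as usual, to hold for the whole measurable function $Y(d',\cdot)$. Where we use the conditional density $f(m|D,X)$, integrals over $m$ are sums in the discrete case. Like FHLLS, we take Assumption 3 to mean that this density is positive on all of $\mathcal M$.

Fix $d$, write $\mu(D,M,X)=E[Y|D,M,X]$, and abbreviate

$$
T=I\{D=d\},\qquad p=E[T|X],\qquad \pi=E[T|M,X],
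$$

$$
\mu=\mu(d,M,X),\qquad \omega=E[\mu\mid T=0,X].
$$

Assumptions 1 and 2 give $Y(d,m)\perp(D,M)\mid X$. Hence $E[Y(d,M)|D,M,X]$ does not depend on $D$, and evaluating it at $D=d$ shows that it equals $\mu$. By Assumption 1,

$$
E[Y(d,M(1-d))\mid X]=E[Y(d,M)\mid D=1-d,X]=\omega .
$$

Similarly, $E[Y(d,m)|X]=\mu(d,m,X)$. Therefore

$$
\Psi_{d0}=E[\omega],\qquad \Psi_{dm0}=E[\mu(d,m,X)]. \tag{1}
$$

With $f_j=f(M|j,X)$, the score of Tchetgen Tchetgen and Shpitser (2012) is

$$
\psi_d=\frac{Tf_{1-d}}{p f_d}(Y-\mu)+\frac{1-T}{1-p}(\mu-\omega)+\omega . \tag{2}
$$

The densities determine $\pi$ and $\omega$ through

$$
\pi=\frac{pf_d}{pf_d+(1-p)f_{1-d}},\qquad \omega=\int_{\mathcal M}\mu(d,m,X)f(m|1-d,X)\,dm . \tag{3}
$$

Substituting the first formula shows that (2) equals the density-free score

$$
\psi_d^*=\frac{T(1-\pi)}{\pi(1-p)}(Y-\mu)+\frac{1-T}{1-p}(\mu-\omega)+\omega . \tag{4}
$$

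The first term of (4) has mean zero given $(M,X)$ and the second has mean zero given $X$. Thus $E[\psi_d^*|X]=\omega$ and $E[\psi_d^*]=\Psi_{d0}$.

The score for the controlled direct effect is

$$
\psi_{dm}=\mu(d,m,X)+\frac{I\{D=d,M=m\}\,[Y-\mu(d,m,X)]}{p\,f(m|d,X)}, \tag{5}
$$

and its mean is $\Psi_{dm0}$ by (1).

Our proof starts by multiplying (4) by $1-p$, which gives

$$
(1-p)\,\psi_d^*=A-TY+(T-p)\,\omega,\qquad\text{where } A=\mu+\frac{T(Y-\mu)}{\pi}. \tag{6}
$$

Here $A$ is the ordinary doubly robust score with covariates $(M,X)$. Both (6) and the passage from (2) to (4) are algebraic, so they remain valid when the nuisance functions are replaced by estimates.

## 4 Estimation of the counterfactual with K-fold cross-fitting

We observe an i.i.d. sample $W_i=(Y_i,M_i,D_i,X_i)$, $i=1,\dots,n$. The integer $K\ge2$ is fixed and, as in FHLLS, divides $n$. The sample is split at random into folds $\mathcal W_1,\dots,\mathcal W_K$ of equal size, with complements $\mathcal W_k^C$.

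**Algorithm 1: Estimation based on (2) or (5)**

1. For each $k$, estimate $\mu(D,M,X)$, $f(M|D,X)$, and $p$ from $\mathcal W_k^C$.
2. Compute $\hat\omega$ by inserting the estimates into the integral in (3).
3. Evaluate the estimated score (2) at each observation in $\mathcal W_k$.
4. Average over all $n$ observations to obtain $\hat\Psi_d$. Using (5) instead of (2) gives $\hat\Psi_{dm}$.

We suppress the fold index on estimates. The symbol $E_k$ and the norms $\|\cdot\|_2$, $\|\cdot\|_q$ of estimated functions refer to a new observation, with the estimates from $\mathcal W_k^C$ held fixed. Define

$$
\begin{aligned}
r_p&=\|\hat p-p\|_2, & r_f&=\|(\hat f-f)(M|1-D,X)\|_2,\\
r_\mu&=\|(\hat\mu-\mu)(D,M,X)\|_2, & r_f'&=\|(\hat f-f)(M|D,X)\|_2 .
\end{aligned}
$$

Let $c,C,\epsilon,\underline f,\overline f$ be positive constants, let $q>2$, and let $\delta_n,\Delta_n\to0$. The class of admissible laws is denoted by $\mathcal P$.

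**Assumption 4 (regularity conditions and quality of plug-in parameter estimates):** For every $P\in\mathcal P$ and $d\in\{0,1\}$:

(a) $\|Y\|_q\le C$, and $E[Y^2|D=d,M,X]\le C^2$ almost surely.

(b) $\epsilon\le p\le1-\epsilon$ almost surely.

(c) $\underline f\le f(M|D,X)\le\overline f$ almost surely.

(d) $\|Y-\mu(d,M,X)\|_2\ge c$.

(e) For each fold, with probability at least $1-\Delta_n$, the estimation errors have $L_q$ norm at most $C$, the estimates $\hat p$ and $\hat f$ obey the bounds in (b) and (c), and

$$
\max(r_\mu,r_p,r_f')\le\delta_n,\qquad r_\mu r_p\le\delta_n n^{-1/2},\qquad r_\mu r_f\le\delta_n n^{-1/2}.
$$

The bias that these conditions leave uncontrolled is $B_n=K^{-1}\sum_k b_k$, where

$$
b_k=-E_k\!\left[\frac{(\hat p-p)\,h}{1-\hat p}\right],\qquad h=\int_{\mathcal M}\mu(d,m,X)\,(\hat f-f)(m|1-d,X)\,dm . \tag{7}
$$

We set $b_k=0$ if the bounds in (e) fail for fold $k$. Note that the expectation in (7) involves the true outcome regression, not its estimate.

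All limits below are uniform over $\mathcal P$, in the sense that they hold along any sequence $P_n\in\mathcal P$. For normal limits, the sequence is one along which the variance converges, and the limit of the variance is used. A fixed $P$ is a special case, and $N(0,0)$ is the point mass at zero.

**Theorem 1**
*Let Assumptions 1–4 hold, and put $\sigma^2_{\psi_d}=E[(\psi_d-\Psi_{d0})^2]$ and $\sigma^2_{\psi_{dm}}=E[(\psi_{dm}-\Psi_{dm0})^2]$.*

*(i) The estimator of $E[Y(d,M(1-d))]$ satisfies*

$$
\sqrt n\,(\hat\Psi_d-\Psi_{d0}-B_n)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_{d,i}-\Psi_{d0})+o_P(1)\ \to\ N(0,\sigma^2_{\psi_d}).
$$

*(ii) This expansion holds with $B_n$ deleted if and only if $\sqrt nB_n=o_P(1)$. In particular, if $r_pr_f=o_P(n^{-1/2})$ in each fold, then*

$$
\sqrt n\,(\hat\Psi_d-\Psi_{d0})\to N(0,\sigma^2_{\psi_d}).
$$

*(iii) Without any further condition,*

$$
\sqrt n\,(\hat\Psi_{dm}-\Psi_{dm0})\to N(0,\sigma^2_{\psi_{dm}}).
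$$

The proof is in Appendix A.2.

FHLLS state the limit in (ii) without a further condition. The condition on $r_pr_f$ holds if both errors are $o_P(n^{-1/4})$ or if the propensity score is known. It also follows from Assumption 4(e) if one of the two errors is $O_P(r_\mu)$.

We now turn to the estimator that avoids mediator densities.

**Algorithm 2: Estimation based on (4)**

1. For each $k$, estimate $\mu(D,M,X)$, $\omega$, $\pi$, and $p$ from $\mathcal W_k^C$.
2. Evaluate the estimated score (4) at each observation in $\mathcal W_k$.
3. Average over all $n$ observations to obtain $\hat\Psi_d^*$.

FHLLS fit $\hat\mu$ and $\hat\omega$ on separate parts of $\mathcal W_k^C$. Our argument allows this but does not need it. Put $r_\pi=\|\hat\pi-\pi\|_2$ and $r_\omega=\|\hat\omega-\omega\|_2$.[^2]

**Assumption 5 (regularity conditions and quality of plug-in parameter estimates):** For every $P\in\mathcal P$ and $d\in\{0,1\}$, conditions (a), (b), and (d) of Assumption 4 hold, together with:

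(c) $\epsilon\le\pi\le1-\epsilon$ almost surely.

(e) For each fold, with probability at least $1-\Delta_n$, the estimation errors have $L_q$ norm at most $C$, the estimates $\hat p$ and $\hat\pi$ lie in $[\epsilon,1-\epsilon]$, and

$$
\max(r_\mu,r_\omega,r_\pi,r_p)\le\delta_n,\qquad \max(r_\mu r_p,\ r_\mu r_\pi,\ r_\omega r_p)\le\delta_nn^{-1/2}.
$$

**Theorem 2**
*Under Assumptions 1–3 and 5,*

$$
\sqrt n\,(\hat\Psi_d^*-\Psi_{d0})\to N(0,\sigma^2_{\psi_d^*}),\qquad \sigma^2_{\psi_d^*}=E[(\psi_d^*-\Psi_{d0})^2].
$$

*This remains true if the bound on $r_\mu r_p$ is removed from Assumption 5.*

The proof is in Appendix A.3. Neither proof uses condition (d) or the $L_q$ bounds on the estimation errors. Both give asymptotically linear expansions, so the results carry over to differences of counterfactuals.

[^2]: FHLLS measure the error in the nested regression at the observed treatment. By (b), $r_\omega$ is at most $\epsilon^{-1/2}$ times that error, so their condition implies the one stated here, up to rescaling $\delta_n$.

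## 5 Counterexample

This section shows that Assumptions 1–4 alone do not imply the limit in Theorem 1(ii). Let $X$ be constant. Let $D$, $M$, and $U$ be independent, with $D$ and $M$ uniform on $\{0,1\}$ and $U$ uniform on $\{-1,1\}$. Set

$$
M(0)=M(1)=M,\qquad Y(d,m)=m+U .
$$

Assumptions 1–3 hold, and $\Psi_{d0}=1/2$. Take $d=1$ and $t=t_n=n^{-1/8}/4$, and in every fold use

$$
\hat\mu(j,m,X)=m,\qquad \hat p=\tfrac12+t,\qquad \hat f(1|j,X)=1-\hat f(0|j,X)=\tfrac12+t .
$$

Then $r_\mu=0$ and $r_p=r_f=r_f'=t$, so both products in Assumption 4(e) vanish. The whole assumption holds for this law with $C=2$, $c=1$, $\epsilon=\underline f=1/4$, $\overline f=3/4$, and $\delta_n=t_n$.

The estimated scores are i.i.d. copies of

$$
\hat\psi_1=\frac{DU}{1/2+t}+\frac{(1-D)(M-1/2-t)}{1/2-t}+\frac12+t .
$$

They are bounded uniformly in $n$, and

$$
E[\hat\psi_1]-\frac12=t-\frac{t}{1-2t}=-\frac{2t^2}{1-2t}.
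$$

Since $\sqrt n\,t_n^2\to\infty$, Chebyshev's inequality gives

$$
\sqrt n\,(\hat\Psi_1-\Psi_{10})\to-\infty\quad\text{in probability.}
$$

The failure does not depend on knowing the true functions. Let $\hat\mu$ consist of training-sample cell means, and let $\hat p$ and $\hat f(1|j,X)$ be training-sample frequencies plus $t_n$. Then $r_\mu=O_P(n^{-1/2})$, and Assumption 4(e) holds with $\delta_n=n^{-1/16}$. Formula (7) gives $B_n=-2t_n^2(1+o_P(1))$, so Theorem 1(i) yields the same divergence.

The step that fails in FHLLS is in their Appendix B.1.1, where $\|\hat\omega-\omega\|_2$, there written $\|\nu-\nu_0\|_2$, is bounded by a multiple of $r_\mu$. This omits the contribution $h$ of the mediator density. In the first example, $\|\hat\omega-\omega\|_2=t$ while $r_\mu=0$.

## 6 Conclusion

We derived the limit theory of three cross-fitted mediation estimators from a single pointwise identity. The results of FHLLS for the controlled direct effect and for the density-free estimator hold as stated, the latter with one product condition fewer. Their density-based estimator carries the additional bias (7). It is asymptotically normal around the true counterfactual when this bias is $o_P(n^{-1/2})$, which their stated assumptions do not ensure.

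# Appendix

## A Proofs

We write $a\lesssim b$ if $a\le Lb$ for a constant $L$ that depends only on $C,\epsilon,\underline f,\overline f,K$, and, in Lemma 1, on $\kappa$.

### A.1 Auxiliary results

In the first lemma, functions with hats are fixed and square integrable.

**Lemma 1 (error of the score)**
*Let $T$ be binary and $Z$ a random vector. Put $\pi=E[T|Z]$ and $\mu=E[Y|T=1,Z]$, and suppose $E[Y^2|T=1,Z]\le C^2$. Let $\hat\pi$ and $\hat\mu$ be functions of $Z$, and suppose $\pi,\hat\pi\ge\kappa>0$.*

*(a) The score $A$ in (6) and its version $\hat A$ with hats satisfy*

$$
\|\hat A-A\|_2\lesssim\|\hat\mu-\mu\|_2+\|\hat\pi-\pi\|_2,\qquad E[\hat A-A\mid Z]=\frac{(\hat\mu-\mu)(\hat\pi-\pi)}{\hat\pi}.
$$

*(b) Let moreover $Z=(M,X)$, $p=E[T|X]$, and $\omega=E[\mu|T=0,X]$. Let $\hat p$ and $\hat\omega$ be functions of $X$, and suppose $p,\hat p\in[0,1-\kappa]$. Then the score $\psi$ in (4) and its version $\hat\psi$ with hats satisfy*

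$$
\|\hat\psi-\psi\|_2\lesssim\|\hat\mu-\mu\|_2+\|\hat\pi-\pi\|_2+\|\hat\omega-\omega\|_2+\|\hat p-p\|_2,
$$

$$
E[\hat\psi-\psi]=E\left[\frac{(\hat\mu-\mu)(\hat\pi-\pi)}{\hat\pi(1-\hat p)}-\frac{(\hat\omega-\omega)(\hat p-p)}{1-\hat p}\right].
$$

*Proof.* (a) By subtraction,

$$
\hat A-A=(\hat\mu-\mu)\,\frac{\hat\pi-T}{\hat\pi}-(\hat\pi-\pi)\,\frac{T(Y-\mu)}{\pi\hat\pi}. \tag{A.1}
$$

Given $Z$, both fractions have bounded second moments. Their means are $(\hat\pi-\pi)/\hat\pi$ and $0$. This proves both claims.

(b) Subtracting (6) from its version with hats gives

$$
(1-\hat p)(\hat\psi-\psi)=(\hat A-A)+(\hat\omega-\omega)(T-\hat p)+(\hat p-p)(\psi-\omega). \tag{A.2}
$$

Since $|\mu|,|\omega|\le C$, we have $|\psi-\omega|\lesssim1+T|Y|$. Given $X$, the factors $T-\hat p$ and $\psi-\omega$ therefore have bounded second moments. Their means are $p-\hat p$ and $0$. Dividing (A.2) by $1-\hat p\ge\kappa$ and applying (a) proves both claims. $\square$

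**Lemma 2 (averaging over folds)**
*Let $\psi$ be a score with mean $\Psi$ and $\|\psi\|_q\lesssim1$, and let $\hat\Psi$ be the cross-fitted average of its estimates $\hat\psi$. Let $\beta_k$ be determined by $\mathcal W_k^C$. Suppose that for each $k$, on an event determined by $\mathcal W_k^C$ with probability at least $1-\Delta_n$,*

$$
\|\hat\psi-\psi\|_2\lesssim\delta_n,\qquad |E_k[\hat\psi-\psi]-\beta_k|\lesssim\delta_nn^{-1/2}.
$$

*Then*

$$
\sqrt n\Big(\hat\Psi-\Psi-\frac1K\sum_k\beta_k\Big)=\frac1{\sqrt n}\sum_{i=1}^n(\psi_i-\Psi)+o_P(1)\ \to\ N(0,\operatorname{Var}\psi).
$$

*Proof.* The remainder is $\sum_kR_k$, where $R_k=n^{-1/2}\sum_{i\in\mathcal W_k}(\hat\psi_i-\psi_i-\beta_k)$. Given $\mathcal W_k^C$, the summands of $R_k$ are i.i.d. On the stated event,

$$
E[R_k^2\mid\mathcal W_k^C]\le\|\hat\psi-\psi\|_2^2+n\,(E_k[\hat\psi-\psi]-\beta_k)^2\lesssim\delta_n^2 .
$$

By Markov's inequality, $\Pr(|R_k|>s)\lesssim\Delta_n+\delta_n^2/s^2$ for every $s>0$, uniformly in $P$. As $K$ is fixed, the remainder is $o_P(1)$. The normal limit follows from Lyapunov's central limit theorem, since $q>2$, or from Chebyshev's inequality if the limiting variance is zero. $\square$

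Under Assumption 4 or 5, each true score is $\lesssim1+|Y|$ in absolute value, so the moment condition of Lemma 2 holds. It remains to check the two displayed bounds. We do so for a fixed fold, on the event in part (e) of the relevant assumption.

### A.2 Proof of Theorem 1

Because $f$ is positive on $\mathcal M$, the almost sure bounds on $f$, $\hat f$, and $\mu(d,m,X)$ hold in both treatment arms, for almost every $m\in\mathcal M$ and almost every $X$.

#### A.2.1 Counterfactual $E[Y(d,M(1-d))]$

Define $\hat\pi$ by inserting $\hat p$ and $\hat f$ into (3). The estimated score of Algorithm 1 is then exactly (4) with hats, so we only need to bound the errors that enter Lemma 1(b).

The first formula in (3) is a Lipschitz function of $(p,f_d,f_{1-d})$ on the box $[\epsilon,1-\epsilon]\times[\underline f,\overline f]^2$. Its values lie in $[\kappa,1-\kappa]$, where $\kappa=\epsilon\underline f/\overline f\le\epsilon$. Each treatment arm thus has probability at least $\kappa$ given $(M,X)$. Consequently, for $j=0,1$,

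$$
\|\hat\mu-\mu\|_2\lesssim r_\mu,\qquad \|\hat f_j-f_j\|_2\lesssim\min(r_f,r_f'),\qquad \|\hat\pi-\pi\|_2\lesssim r_p+r_f .
$$

The middle bound also gives $r_f\lesssim r_f'\le\delta_n$.

Next, with $h$ from (7),

$$
\hat\omega-\omega=h+\int_{\mathcal M}(\hat\mu-\mu)(d,m,X)\,\hat f(m|1-d,X)\,dm .
$$

The density of $M$ given $X$ is at least $\underline f$. Hence $\int_{\mathcal M}|g(m,X)|\,dm\le E[\,|g(M,X)|\mid X]/\underline f$ for any function $g$. Using $|\mu|\le C$, $\hat f\le\overline f$, and Jensen's inequality, we obtain

$$
\|h\|_2\lesssim r_f,\qquad \|\hat\omega-\omega-h\|_2\lesssim r_\mu .
$$

Lemma 1(b) and the Cauchy–Schwarz inequality now give

$$
\|\hat\psi_d-\psi_d\|_2\lesssim\delta_n,\qquad |E_k[\hat\psi_d-\psi_d]-b_k|\lesssim r_\mu(r_p+r_f)\lesssim\delta_nn^{-1/2}.
$$

Lemma 2 with $\beta_k=b_k$ proves (i). Part (ii) follows from (i) and the bound $|b_k|\lesssim r_p\|h\|_2\lesssim r_pr_f$.

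#### A.2.2 Counterfactual $E[Y(d,m)]$

The score (5) is the score $A$ of Lemma 1(a) with

$$
Z=X,\qquad T=I\{D=d,M=m\},\qquad \pi=p\,f(m|d,X),\qquad \mu=\mu(d,m,X).
$$

Both $\pi$ and $\hat\pi=\hat p\,\hat f(m|d,X)$ are at least $\epsilon\underline f$. Each of the events $\{D=j,M=m\}$ also has probability at least $\epsilon\underline f$ given $X$. Therefore

$$
\|\hat\mu-\mu\|_2\lesssim r_\mu,\qquad \|\hat\pi-\pi\|_2\lesssim r_p+\min(r_f,r_f').
$$

By Lemma 1(a) and the Cauchy–Schwarz inequality,

$$
\|\hat\psi_{dm}-\psi_{dm}\|_2\lesssim\delta_n,\qquad |E_k[\hat\psi_{dm}-\psi_{dm}]|\lesssim r_\mu(r_p+r_f)\lesssim\delta_nn^{-1/2}.
$$

Lemma 2 with $\beta_k=0$ proves (iii). $\square$

### A.3 Proof of Theorem 2

Lemma 1(b) applies with $\kappa=\epsilon$, and $\pi\ge\epsilon$ implies $\|\hat\mu-\mu\|_2\lesssim r_\mu$. By the Cauchy–Schwarz inequality,

$$
\|\hat\psi_d^*-\psi_d^*\|_2\lesssim\delta_n,\qquad |E_k[\hat\psi_d^*-\psi_d^*]|\lesssim r_\mu r_\pi+r_\omega r_p\lesssim\delta_nn^{-1/2}.
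$$

Lemma 2 with $\beta_k=0$ gives the result, and the bound on $r_\mu r_p$ has not been used. $\square$
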